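# Constrained Bayesian Optimization under Noisy Partial Observations: Minimax Complexity and the Benefit of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a partially observable constrained optimization problem (POCOP), an evaluation that violates a constraint hides both that constraint's value and the objective. We determine the cost of this censoring, up to logarithmic factors, for noisy problems on $[0,1]^d$ in a Matérn ball of smoothness $\nu>2$. Suppose that constraints are censored separately and that the noise has scale $\sigma$ and satisfies a regularity condition covering Gaussian, Laplace and Student laws. Then reducing suboptimality and constraint violation to a small $\varepsilon\le\sigma$ takes $\Pi+\sigma^2\varepsilon^{-2-d/\nu}$ evaluations. The second term is the fully observed complexity. The price $\Pi$ does not depend on $\varepsilon$ and is an explicit functional of the lower tail of the noise. For Gaussian noise it is $\sigma^{-d/2}$, and in this case we also find the minimax cumulative regret and treat failures that hide every value. It follows that a suitable noise level makes POCOPs polynomially easier than they are without noise. Under separate censoring, Student noise with scale $\varepsilon$ and at most $d/\nu$ degrees of freedom even restores the rate $\varepsilon^{-d/\nu}$ of noise-free, fully observed optimization.

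## 1 Introduction

We study the black-box problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g_1(x)\le0,\ \dots,\ g_m(x)\le 0,\qquad x\in\Omega=[0,1]^d. \tag{1}$$

Its evaluations are: *i) expensive*, so that we count them; *ii) noisy*; and *iii) partially observable*, in that a run whose noisy constraint value is positive ends with a failure message in place of a measurement. A robot trial that trips a power limit behaves this way, as does a training job that exceeds its time limit.

Wang and Li [1] call such problems POCOPs. They propose a constrained Bayesian optimization (CBO) method with a heterogeneous likelihood, which is Gaussian for observed constraint values and probit for failures. Their convergence theorem assumes fully observed constraints and gives no rate. Two issues remain.

- First, the price of partial observations is unknown for noisy evaluations. Under Gaussian noise of scale $\sigma$, a clearly infeasible point succeeds with probability $e^{-c/\sigma^2}$. An analysis based on the least informative point therefore loses an exponential factor.
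- Second, the role of the noise is unclear. Both noise parameters are set to $10^{-6}$ in [1]. Noise blurs feasible observations, but it also lets some infeasible points report a value.

Our contributions, for Matérn smoothness $\nu>2$ and up to logarithmic factors, are as follows.

- We find the minimax complexity under separate censoring for every regular noise law, at accuracies below the noise scale (Theorem 1). Censoring adds one explicit term to the fully observed complexity. Given a feasible starting point, the optimal method does not need to know the tail of the noise.
- For Gaussian noise, we find the complexity at all small accuracies and the minimax cumulative regret, also when a failure hides all constraints (Theorem 2). The price is polynomial in $1/\sigma$.
- We show that suitable noise makes POCOPs polynomially easier (Corollary 3). We also show that a method which only classifies successes and failures can be unable to converge (Proposition 4).

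## 2 Related Works

### 2.1 Constrained Bayesian Optimization

Without constraints, the Matérn complexity is $\varepsilon^{-d/\nu}$ for exact evaluations [8]. Scarlett et al. [9] proved the noisy lower bound $\sigma^2\varepsilon^{-2-d/\nu}$. With fully observed constraints, rates are known for constrained expected improvement [4] and for optimistic methods [5].

For problems with failures, Marco et al. [2] modeled crashes and values together, and Bachoc et al. [3] proved consistency of a classifier-based method. Iwazaki et al. gave regret bounds for deterministic failures with an interior optimum [6] and for random observation failures [7]. To our knowledge, matching bounds were not known for noisy censored constraints.

### 2.2 Censored Observations and Noise

When its two scales agree, the likelihood of [1] is the Tobit model [10]. Censored responses were used in Bayesian optimization by Hutter et al. [12]. Our estimator follows the censored quantile idea of Powell [11]. For parametric logistic bandits, the cost of a flat link function can be confined to a transient term [13]. We obtain a nonparametric counterpart and identify that term.

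It is known that noise can help a threshold detector, as in stochastic resonance [14] and one-bit matrix completion [15]. We determine the size of this effect in global optimization.

### 2.3 Exploration of Unknown Feasible Regions

Our method uses gradual expansion from a known point, as in safe optimization [16], together with barycentric spanners [17]. Its last stage combines optimism [5] with local polynomial regression [18]. To be optimal for general noise laws, it also uses the algebraic lemma of Yomdin and Gromov [19–21].

## 3 Preliminaries

### 3.1 Problem Class

Fix $\nu>2$, which includes the Matérn 5/2 kernel of [1], and fix a length scale. The reproducing kernel Hilbert space is then $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. We consider all problems (1) in which $f,g_1,\dots,g_m$ have norm at most $B$ and the feasible set $\chi$ is nonempty. No constraint qualification is assumed. With $f^*=\min_\chi f$, the loss of a point is

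$$L(x)=\max\{0,\ f(x)-f^*,\ g_1(x),\dots,g_m(x)\}.$$

Let $N(\varepsilon)$ be the least budget with which a randomized adaptive algorithm returns $\hat x$ satisfying $L(\hat x)\le\varepsilon$, with probability at least $3/4$ on every problem. Let $R(T)$ be the minimax value of the cumulative regret $\mathbb E\sum_{n\le T}L(x_n)$.

### 3.2 Observation Model

An evaluation at $x$ generates $y_0=f(x)+\xi_0$ and $y_i=g_i(x)+\xi_i$, where the $\xi_i$ are fresh independent copies of a random variable $\xi$. It *succeeds* if $y_1,\dots,y_m\le0$, and then all values are revealed. Otherwise $y_0$ is hidden, and we distinguish two scenarios.

- **Separate censoring.** Each constraint value $y_i\le0$ is revealed and the others are flagged, following Algorithm 1 of [1].
- **Joint censoring.** Only the failure is reported, following the problem statement of [1].

A *block* is a set of constraints censored together. Its size is $b=1$ in the first scenario and $b=m$ in the second. Put

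$$q=\min(b-1,d),\qquad D=\frac{d+q}{2}.$$

Thus $D=d/2$ under separate censoring. Write $p(t)=\mathbb P(\xi\le-t)$ and $\xi_-=\max(-\xi,0)$.

**Definition 1 (Regular noise).** The noise is regular, with scale $\sigma\in(0,1]$ and constant $c_0\in(0,1)$, if:

- (A1) $p(\sigma)\ge c_0$, and $t^{c_0}p(t)$ is nonincreasing on $[\sigma/2,\infty)$;
- (A2) $\mathrm{KL}(\xi\,\|\,\xi+s)\le s^2/(c_0\sigma^2)$ for all real $s$.

Gaussian, Laplace, logistic and Student laws of scale $\sigma$ are regular, with $c_0$ independent of $\sigma$. Mixtures of laws with the same $\sigma$ and $c_0$ are regular too.

Constants $c,C,\varepsilon_0>0$ depend only on $d,m,\nu,B,c_0$ and the length scale. The notation $\tilde O$ hides such constants and powers of $\log(e/(\sigma\varepsilon))$, or of $\log(eT)$ for cumulative regret. The notation $\tilde\Theta$ adds a matching lower bound without logarithms.

## 4 Proposed Method

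The method first finds a set that contains $\chi$ and on which evaluations succeed with constant probability. It then optimizes on that set. Inequalities for a block $g$ are read componentwise.

> **Algorithm 1: Localize, then optimize**
>
> 1. For each block $g$, start with scale $u=1$ and the identity chart, and repeat:
>    - Choose $t\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $t\le u$ to maximize $t^{d/2}p(t)$. Under joint censoring, take $t=\sigma$.
>    - Search every chart at level $t$, obtaining a set $X$ with $\{g\le0\}\subset X\subset\{g\le t/4\}$ (Lemma 2).
>    - If $t\le2\sigma$, stop. Otherwise build new charts from $X$ (Lemma 3) and set $u=t/2$.
> 2. Run the optimistic stage (Lemma 5) on the intersection of the final sets.

### 4.1 Virtual Observations

Under separate censoring, the $p(t)$-quantile of $y_i$ is $g_i(x)-t$. It is visible whenever $g_i(x)<t$, even if most evaluations fail. About $1/p(t)$ repetitions therefore estimate $g_i(x)$ to within a fraction of $t$. We call such an estimate a *probe at level $t$*. It plays the role of the virtual observations in [1], with a guaranteed error.

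### 4.2 Exploration in Adapted Charts

**Definition 2 (Atlas).** An atlas of scale $u$ for $g$ consists of a set on which $g\le0$, together with at most $Cu^{-d/\nu}$ known maps $\psi:[0,1]^d\to\Omega$, called charts. The set and the images of the charts cover $\{g\le0\}$. The first and second derivatives of each $g\circ\psi$ are bounded by $Cu$.

In a chart, a grid of $(u/t)^{d/2}$ points finds every well of a single constraint at level $t$. A round under separate censoring therefore costs about

$$u^{-d/\nu}\,(u/t)^{d/2}\,/\,p(t). \tag{2}$$

The choice of $t$ balances many cheap probes against a few expensive ones.

After a round, the remaining region may be a thin curved valley across which $g$ still has curvature of order one. A uniform grid would then need $t^{-d/2}$ points, and the earlier rounds would be wasted. The Yomdin–Gromov lemma straightens such valleys with a bounded number of charts per cell, however thin they are.

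## 5 Main Results

The proofs are in the Technical Appendices.

### 5.1 The Price of Partial Observations

Define

$$K(u)=\frac{u^{-d/\nu}}{\mathbb E\big[\min(1,\xi_-/u)^{D}\big]},\qquad \Pi=\sup_{\sigma\le u\le1}K(u).$$

The quantity $K(u)$ is the cost of finding one feasible well in a plateau of height $u$.

**Theorem 1.** Under separate censoring with regular noise, for $0<\varepsilon\le\min(\sigma,\varepsilon_0)$,

$$N(\varepsilon)=\tilde\Theta\big(\Pi+\sigma^2\varepsilon^{-2-d/\nu}\big).$$

Without censoring, the complexity is $\tilde\Theta(\sigma^2\varepsilon^{-2-d/\nu})$. The lower bounds hold even if the noise law and a feasible point are given. The upper bound needs either the noise law, or a feasible point together with $\sigma$, $p(\sigma)$ and $c_0$.

Table 1 gives examples. In its last row the supremum can occur at an intermediate scale, so the price can far exceed both $K(\sigma)$ and $K(1)$.

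| Law of $\xi/\sigma$ | Order of $\Pi$ |
|---|---|
| Gaussian, Laplace, logistic | $\sigma^{-d/2}$ |
| Student with $a<d/2$ degrees of freedom | $\sigma^{-\max(a,\,d/\nu)}$ |
| Gaussian with a fraction $\vartheta\le1/2$ of Student outliers, $a<d/\nu$ | $\min\{\sigma^{-d/2},\ \sigma^{-d/\nu}\vartheta^{-(d/2-d/\nu)/(d/2-a)}\}$ |

*Table 1: The price of separate censoring.*

### 5.2 Gaussian Noise

**Theorem 2.** Let $\xi\sim\mathcal N(0,\sigma^2)$ with known $\sigma\in(0,1]$. Under either separate or joint censoring, for all $0<\varepsilon\le\varepsilon_0$ and $T\ge1$,

$$N(\varepsilon)=\tilde\Theta\big(\sigma^{-D}+\sigma^2\varepsilon^{-2-d/\nu}\big),\qquad R(T)=\tilde\Theta\Big(\min\Big\{T,\ \sigma^{-D}+\sigma^{\frac{2\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\Big\}\Big).$$

### 5.3 The Benefit of Noise

Without noise, an isolated feasible point cannot be found at all. For a fair comparison, we grant the noise-free algorithm some slack.

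**Corollary 3.** Let $0<\varepsilon\le\varepsilon_0$.

1. Without noise, at least $c\varepsilon^{-D}$ evaluations are needed, even if some optimal solution satisfies every constraint with slack $\varepsilon$.
2. With Gaussian noise of scale $\sigma=\varepsilon^{(2+d/\nu)/(2+D)}$, we have $N(\varepsilon)=\tilde\Theta\big(\varepsilon^{-D(2+d/\nu)/(2+D)}\big)$. This exponent is smaller than both $D$ and $2+d/\nu$.
3. Under separate censoring, with Student noise of scale $\varepsilon$ and $a\le d/\nu$ degrees of freedom, $N(\varepsilon)=\tilde\Theta(\varepsilon^{-d/\nu})$.

For large $\nu$, Gaussian noise thus lowers the exponent from at least $d/2$ to less than $2$. For the Matérn 5/2 kernel and $d\ge3$, part 3 applies to Cauchy noise. An algorithm cannot obtain these gains by perturbing its own data, because the noise must act before the censoring.

### 5.4 Comparison with Classifiers

Wang and Li argue that constraint values should be kept, rather than reduced to class labels. Under joint censoring this is necessary.

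**Proposition 4.** Consider joint censoring with Gaussian noise and $m\ge2$. If an algorithm uses only the success indicators and the objective values, then no budget suffices for accuracy $\varepsilon<c\sigma$.

## 6 Concluding Remarks

In the settings above, partial observations cost an additive number of evaluations, determined by the lower tail of the noise. The noise-free model is harder than a suitably noisy one.

These results concern the complexity of the problem and do not give a rate for the acquisition function of [1]. We count evaluations only, and do not bound the computation needed to build charts. Joint censoring with non-Gaussian noise remains open, as does the range $\varepsilon>\sigma$ for general regular laws.

---

# Technical Appendices

Section A constructs the probes. Section B analyzes localization, and Section C completes the upper bounds. Section D proves the lower bounds and the remaining statements.

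## Section A. Tools and Virtual Observations

Let $\mathcal Q$ be the space of polynomials of degree less than $\nu+d/2$. We use three known facts.

**(F1) Local approximation.** If $\|h\|\le B$ and $Q\subset\Omega$ is a cube of side $\ell$, some $P\in\mathcal Q$ satisfies $\sup_Q|\nabla^j(h-P)|\le C\ell^{\nu-j}$ for $j=0,1,2$. Also $\|h\|_{C^2}\le C$. This follows from the Bramble–Hilbert lemma [22], Sobolev embedding and scaling.

**(F2) Spanners [17].** Let $X$ be bounded and nonempty, and let $\mathcal V$ be $\mathcal Q$ or the space of affine functions. There are points $z_1,\dots,z_r\in X$, whose evaluation functionals on $\mathcal V$ are linearly independent, with the following property. Every $x\in X$ has weights $w\in[-2,2]^r$ such that $P(x)=\sum_jw_jP(z_j)$ for all $P\in\mathcal V$. To see this, choose a basis of evaluation functionals with at least half the supremal determinant, and apply Cramer's rule.

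**(F3) Algebraic lemma [19–21].** A compact semialgebraic set $Z\subset[0,1]^k$ of dimension at most $d$ is the union of the images of finitely many continuous maps $[0,1]^d\to Z$. These maps are $C^2$ in the open cube, with partial derivatives of orders one and two bounded by $1$. Their number is bounded in terms of $k$ and of the number and degrees of the polynomials defining $Z$. The bound does not depend on the coefficients.

Fix $\varepsilon,\delta\in(0,1]$ and put $\Lambda=\log(e/(\sigma\varepsilon\delta))$. A probe of a block $g$ at $x$, with level $t\ge\sigma$ and accuracy $\eta\le t/2$, either declines or returns an estimate. We call it *correct* if:

- any returned estimate is within $\eta$ of $g(x)$;
- it does not decline when $g(x)\le t/2$.

**Lemma 1.** Assume separate censoring, (A1) and $p(t)>0$. Alternatively, assume joint censoring, Gaussian noise and $t=\sigma$. For any constant $C'$, there is a probe that uses at most $C(t/\eta)^2\Lambda/p(t)$ evaluations and is correct with probability at least $1-e^{-C'\Lambda}$. If $t=\sigma$ and all constraints are at most $\sigma/2$ at $x$, it also estimates $f(x)$ to within $\eta$.

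*Proof.* Consider separate censoring. By (A1),

$$p(t-\eta)\ge(1+c\eta/t)\,p(t),\qquad p(t+\eta)\le(1-c\eta/t)\,p(t).$$

Take $n$ evaluations and let $k=\lceil np(t)\rceil$. Apply Chernoff bounds to the numbers of noise values below $-t+\eta$ and below $-t-\eta$. They show that the $k$-th smallest noise value lies in $[-t-\eta,-t+\eta]$, except with probability $2\exp(-cnp(t)\eta^2/t^2)$.

The $k$-th smallest constraint value is visible exactly when it is nonpositive. In that case return it plus $t$, and otherwise decline. This probe is correct on the event above.

If all constraints are at most $\sigma/2$, an evaluation succeeds with probability at least $c_0^m$, independently of $\xi_0$. The same estimator then applies to the revealed objective values.

Now consider joint censoring. Let $\Phi$ be the standard normal distribution function and $\pi_0=\Phi(-1/2)^m$. Decline if the fraction of successes is below $\pi_0/2$. Except with probability $e^{-cn}$, the probe does not decline when $g(x)\le\sigma/2$, and does decline when the success probability is below $\pi_0/4$.

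If the success probability is at least $\pi_0/4$, then every $g_i(x)\le C\sigma$. Given success, $y_i$ follows $\mathcal N(g_i(x),\sigma^2)$ truncated to $(-\infty,0]$. This law is strongly log-concave, hence $\sigma$-subgaussian. Its mean is increasing in $g_i(x)$, with derivative equal to its variance divided by $\sigma^2$. The derivative is at least $c$ on $(-\infty,(C+1)\sigma]$. Inverting the empirical mean therefore gives accuracy $\eta$, except with probability $2e^{-cn\eta^2/\sigma^2}$. The objective is estimated by its empirical mean. ∎

Up to its first incorrect probe, Algorithm 1 makes at most $e^{C\Lambda}$ probes. For large $C'$, all probes are therefore correct with probability at least $1-\delta$. Sections B and C work on this event, and the algorithm aborts if it exceeds the stated budget. Rounding the estimates to a fine lattice leaves countably many histories, so the selections below raise no measurability issue.

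## Section B. Analysis of Localization

### B.1 Searching a chart

**Lemma 2.** Let $\sigma\le t\le u$. Suppose that $G=g\circ\psi$ has first and second derivatives bounded by $Cu$. Then $C(u/t)^D\log(2u/t)$ probes, of level $t$ and accuracy $\eta=t/(64d+108)$, produce a set $Y$ with

$$\{G\le0\}\subset Y\subset\{G\le t/4\}.$$

*Proof.* Divide $[0,1]^d$ into cubes of side comparable to $\sqrt{t/u}$. Take them small enough that, on each cube, $G$ is within $\eta$ of its affine Taylor approximation $A$ at the center. We treat each cube separately.

**Step 1. Finding a starting point.** Cover the $q$-dimensional faces of the cube by a net of mesh $ct/u$, so that $A$ changes by at most $\eta$ on moving to the nearest net point. The net has at most $C(u/t)^{q/2}$ points. Probe all of them.

Suppose that the cube contains a point with $G\le0$, and hence with $A\le\eta$. If this point lies in the relative interior of a face of dimension at least $b$, some nonzero direction in that face leaves $b-1$ components of $A$ constant. Choose its sign so that the last component does not increase, and move until a smaller face is reached. Repeating this gives a point on a $q$-dimensional face with $A\le\eta$.

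Some net point therefore has $G\le3\eta$, and its probe returns values at most $4\eta$. Discard the cube if no probe does so. Otherwise let $v$ be any net point whose probe does. Then $G(v)\le5\eta$ and $A(v)\le6\eta$.

**Step 2. Expanding by doubling.** For $y$ in the cube, put $y^{(k)}=v+2^{-k}(y-v)$. For $k=J,\dots,0$ we construct subsets $Y_k$ of the cube such that:

- $Y_k$ contains all points of the cube with $G\le0$;
- $G(y^{(k)})\le t/4$ for every $y\in Y_k$.

By the gradient bound, $Y_J$ can be the whole cube for some $J\le C\log(2u/t)$.

Given $Y_k$, probe an affine spanner of $\{y^{(k)}:y\in Y_k\}$. There are at most $d+1$ probes, none declines, and each is within $2\eta$ of $A$. We thus know $A(y^{(k)})$ to within $4(d+1)\eta$. Since

$$A(y^{(k-1)})=2A(y^{(k)})-A(v),$$

we know $A(y^{(k-1)})$ to within $\eta'=(8d+10)\eta$. Let $Y_{k-1}$ consist of those $y\in Y_k$ for which this estimate is at most $6\eta+\eta'$.

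If $G(y)\le0$, then $A\le6\eta$ on the segment from $v$ to $y$, so $y$ is kept. If $y$ is kept, then $G(y^{(k-1)})\le7\eta+2\eta'=t/4$. Both properties are preserved.

Let $Y$ be the union of the sets $Y_0$. There are at most $C(u/t)^{d/2}$ cubes, which gives the stated number of probes. ∎

### B.2 Building new charts

**Lemma 3.** Let $g$ be a single constraint, let $\sigma\le t\le1$, and let $X$ be a known set with $\{g\le0\}\subset X\subset\{g\le t/2\}$. Then $Ct^{-d/\nu}$ probes, of level $t$ and accuracy $t/(64d+108)$, produce an atlas of scale $t/2$. Its constants do not depend on $X$.

*Proof.* Divide $\Omega$ into cubes $Q=x_Q+\ell[0,1]^d$ with $\ell=1/\lceil t^{-1/\nu}\rceil$. For each cube that meets $X$, take a $\mathcal Q$-spanner $z_1,\dots,z_r$ of $X\cap Q$. Probe it to obtain $\hat g_1,\dots,\hat g_r$.

Call $(y,w)\in[0,1]^d\times[-2,2]^r$ *admissible* if

$$P(x_Q+\ell y)=\sum_jw_jP(z_j)\qquad\text{for all }P\in\mathcal Q.$$

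Every point of $X\cap Q$ comes from an admissible pair. By linear independence, $y$ determines $w$.

Let $P_g$ be the approximation to $g$ from (F1). For admissible pairs,

$$g(x_Q+\ell y)=\sum_jw_j\hat g_j+E(y,w),$$

where

$$E(y,w)=\sum_jw_j\big(P_g(z_j)-\hat g_j\big)+(g-P_g)(x_Q+\ell y).$$

The function $E$ is unknown. However, (F1) and the accuracy of the probes bound it, and its first and second derivatives, by $C_1t$ on the whole box.

Points with $\sum_jw_j\hat g_j<-C_1t$ satisfy $g\le0$, and we place them in the known set of the atlas. Every other point of $X\cap Q$ comes from an element of

$$Z=\Big\{(y,w,s):\ (y,w)\text{ admissible},\ \ \sum_jw_j\hat g_j=ts,\ \ |s|\le C_1+1\Big\}.$$

This set is known and compact. It is defined by boundedly many polynomial conditions of bounded degree. It projects injectively to the $y$ coordinates, so its dimension is at most $d$.

By (F3), after a fixed rescaling, $Z$ is covered by at most $C$ maps $\gamma:[0,1]^d\to Z$ with first and second derivatives bounded by $C$. This holds however large the coefficients $\hat g_j/t$ are. Let $\gamma_y$ be the $y$ component of $\gamma$, and take $\psi=x_Q+\ell\gamma_y$ as a chart. Then $g\circ\psi$ is the composition of $\gamma$ with the function $ts+E(y,w)$. By the chain rule, its first and second derivatives are bounded by $Ct$. ∎

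### B.3 The total cost

**Lemma 4.** Step 1 of Algorithm 1 produces sets whose intersection $X$ satisfies $\chi\subset X\subset\{\max_ig_i\le\sigma/2\}$. It uses $\tilde O(\Pi)$ evaluations under separate censoring with (A1), and $\tilde O(\sigma^{-D})$ under joint censoring with Gaussian noise.

*Proof.* By (F1), the identity is an atlas of scale $1$. In each round, the new set is the union of the known set and the images $\psi(Y)$ from Lemma 2. The inclusions follow from Lemmas 2 and 3. Under joint censoring there is one round, and Lemmas 1 and 2 give its cost.

Under separate censoring, $u$ at least halves in each round, so there are $O(\Lambda)$ rounds. The search in a round costs (2), up to logarithms. Rebuilding the atlas costs no more, since $t^{-d/\nu}\le u^{-d/\nu}(u/t)^{d/2}$.

Split the expectation in $K(u)$ according to the dyadic levels $t\in[\sigma,u]$. Using $p(\sigma)\ge c_0$, we get

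$$\mathbb E\min(1,\xi_-/u)^{d/2}\le(\sigma/u)^{d/2}+\sum_t(2t/u)^{d/2}p(t)\le C\Lambda\max_t\,(t/u)^{d/2}p(t). \tag{B.1}$$

For the level chosen by the algorithm, (2) is therefore at most $C\Lambda K(u)\le C\Lambda\Pi$. ∎

### B.4 Unknown tails

Consider separate censoring, and suppose that we know only $\sigma$, $p(\sigma)$, $c_0$ and a feasible point $x^1$. We show that Lemma 4 still holds. Probes at level $\sigma$ need no further information.

Fix a constraint $g$ and a small constant $\kappa$. Probe $x^1$ at level $\sigma$ to obtain $\hat g=g(x^1)-\Delta$ with $|\Delta|\le\kappa\sigma$. For a level $t\ge2\sigma$, put $t'=t+\Delta$. At $x^1$, the event that the noisy constraint is at most $\hat g-t$ is observable, and its probability is $p(t')$.

At the start of each round, evaluate $x^1$ repeatedly. Call $t$ *calibrated* once its event has occurred $M=\lceil C\Lambda\rceil$ times, and let $\hat p(t)$ be $M$ divided by the number of trials at that moment. The level $\sigma$ counts as calibrated from the start, with $t'=\sigma$ and $\hat p(\sigma)=p(\sigma)$.

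By Chernoff bounds, all calibration times lie in $(1\pm\kappa)M/p(t')$, except with probability $e^{-C'\Lambda}$. For small $\kappa$, the proof of Lemma 1 then applies at $t'$, with $\hat p(t)$ in place of $p(t')$ and half the accuracy required in Lemmas 2 and 3. Adding $t$ instead of $t'$ contributes a further error of at most $\kappa\sigma$. These probes are therefore accurate enough.

Let $W$ be the minimum of $(u/t)^{d/2}/\hat p(t)$ over the calibrated levels $t\le u$. Stop once the number of trials reaches $MW$, and use the minimizing level. This takes at most $MW+1$ trials, because the minimizing level was calibrated by time $M/\hat p(t)\le MW$.

An uncalibrated level has $1/p(t')\ge W/2$. Hence $W\le2\min_{t\le u}(u/t)^{d/2}/p(t')$. Finally, splitting at the points $t'$ shows that the outer inequality in (B.1) holds with $p(t')$ in place of $p(t)$. The total cost is again $\tilde O(\Pi)$.

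## Section C. The Optimistic Stage and the Upper Bounds

**Lemma 5.** Let $\chi\subset X\subset\{\max_ig_i\le\sigma/2\}$. Using only probes at level $\sigma$, one can find $\hat x$ with $L(\hat x)\le\varepsilon$ in $\tilde O(\sigma^{-d/\nu}+\sigma^2\varepsilon^{-2-d/\nu})$ evaluations. Their total loss is $\tilde O(\sigma^{-d/\nu}+\sigma^2\varepsilon^{-1-d/\nu})$.

*Proof.* Put $\eta_k=\sigma2^{-k}$, and let $\bar k$ be the least $k\ge1$ with $\eta_k\le c\varepsilon/\sqrt\Lambda$. For each resolution $1\le k\le\bar k$, partition $\Omega$ into cubes of side comparable to $\eta_k^{1/\nu}$. Let $\phi(x)$ be the vector of monomials spanning $\mathcal Q$, in the rescaled coordinates of the cube containing $x$.

Each cube keeps a list of points $z_j$ probed with accuracy $\eta_k$, and the matrix

$$S=\eta_k^2I+\sum_j\phi(z_j)\phi(z_j)^\top.$$

Call $x$ *covered* at resolution $k$ if $\phi(x)^\top S^{-1}\phi(x)\le1$. Only uncovered points will be added, and each addition at least doubles $\det S$. With $r=\dim\mathcal Q$, a list of length $n$ satisfies $2^n\eta_k^{2r}\le(1+Cn)^r$. Hence $n\le C\Lambda$.

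Let $h$ be $f$ or a constraint, and let $\theta^\top\phi$ be its approximation from (F1). Then $|\theta|\le C$, and the probes return $\hat h_j=\theta^\top\phi(z_j)+e_j$ with $|e_j|\le C\eta_k$. Put $\hat\theta=S^{-1}\sum_j\phi(z_j)\hat h_j$. At a covered point, Cauchy–Schwarz gives

$$|\phi(x)^\top(\hat\theta-\theta)|\le\Big(\sum_je_j^2\Big)^{1/2}+\eta_k|\theta|\le C\eta_k\sqrt\Lambda.$$

This yields an interval of length $C\eta_k\sqrt\Lambda$ that contains $h(x)$. Intersect these intervals over all resolutions covering $x$, starting from $[-C,C]$.

Now repeat the following step. Among the points of $X$ whose constraint lower bounds are all nonpositive, choose $x$ whose objective lower bound is within $\eta_{\bar k}$ of the infimum. If $x$ is covered at every resolution, return it. Otherwise probe it at the least resolution $k$ that does not cover it, and add it to that list.

An optimal solution is always a candidate. So if the chosen point is covered at resolution $k$, its loss is at most $C\eta_k\sqrt\Lambda$. In particular, the returned point has loss at most $\varepsilon$.

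Resolution $k$ uses $\tilde O(\eta_k^{-d/\nu}\sigma^2/\eta_k^2)$ evaluations. Each has loss at most $C$ if $k=1$, and at most $C\eta_{k-1}\sqrt\Lambda$ otherwise. Summing over $k$ gives both bounds. ∎

**Upper bounds in Theorem 1.** Combine Lemmas 4 and 5, using $\Pi\ge K(\sigma)\ge\sigma^{-d/\nu}$. Section B.4 covers unknown tails. Without censoring, probes never decline, so Lemma 5 applies with $X=\Omega$.

**Upper bounds in Theorem 2.** Since $p(\sigma)\ge c_0$ and $D>d/\nu$,

$$K(u)\le c_0^{-1}u^{D-d/\nu}\sigma^{-D}\le C\sigma^{-D}\qquad(\sigma\le u\le1). \tag{C.1}$$

Lemmas 4 and 5 now give the bound on $N(\varepsilon)$.

The bound $R(T)\le CT$ is trivial, so assume $T\ge\sigma^{-D}$. Run Algorithm 1 with $\delta=1/T$ and accuracy $\varepsilon_T=(\sigma^2/T)^{\nu/(2\nu+d)}$, and spend any remaining evaluations at $\hat x$. The expected total loss is

$$\tilde O\big(\sigma^{-D}+\sigma^2\varepsilon_T^{-1-d/\nu}+T\varepsilon_T\big)=\tilde O\big(\sigma^{-D}+T\varepsilon_T\big),$$

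which is the stated bound. ∎

## Section D. Lower Bounds and Consequences

We use the scaling bound $\|\zeta(\cdot/\rho)\|\le C\rho^{-\nu}$, valid for $\rho\le1$ and any fixed smooth compactly supported $\zeta$.

### D.1 A hidden well

**Lemma 6.** For any noise law, either censoring and $0<u\le1$, we have $N(\varepsilon)\ge cK(u)$ whenever $\varepsilon<cu$. Also $R(T)\ge c\min\{T,K(1)\}$. Both bounds hold even if the origin is known to be feasible.

*Proof.* **Step 1. The problems.** Put $\lambda_i(y)=y_i$ for $i\le q$, and $\lambda_{q+1}(y)=-(y_1+\dots+y_q)$. Define

$$\beta_i(y)=\frac{|y|^2+\lambda_i(y)}{1+\sqrt d},\qquad \beta=\max_{i\le q+1}\beta_i.$$

On the unit ball, $\beta_i\le1$ and $\beta(y)\ge c\big(|y|^2+\sum_{j\le q}|y_j|\big)$. Hence, for $s\ge0$,

$$\operatorname{vol}\{|y|\le1:\ \beta(y)\le s\}\le C\min(1,s)^{q+(d-q)/2}=C\min(1,s)^D. \tag{D.1}$$

Let $z$ be uniform on $[1/2,3/4]^d$, and let $U_z$ be the ball of radius $\rho=c_2u^{1/\nu}$ around $z$. Choose $c_2\le1/4$ so that $\mathbb P(x\in U_z)\le1/4$ for every $x$.

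Fix a smooth $\omega:\Omega\to[0,1]$ with $\omega(0)=0$ and $\omega=1$ on $[1/4,1]^d$. With $\bar u=c_1u$, the *reference problem* is

$$f=\bar u(1-\omega),\qquad g_i=\bar u\omega\quad(i\le q+1),\qquad g_i=0\quad(i>q+1).$$

Let $0\le\zeta\le1$ be smooth and supported in the unit ball, with $\zeta(0)=1$. *Problem $z$* is obtained by subtracting $\bar u\,\zeta(y)(1-\beta_i(y))$ from $g_i$ for $i\le q+1$, where $y=(x-z)/\rho$. For small $c_1$, all these functions have extensions of norm at most $B/2$.

In problem $z$, both the origin and $z$ are feasible, and $f^*=0$. Inside $U_z$, the largest constraint is at least $\bar u\beta(y)$. Outside $U_z$, the loss is $\bar u\max(\omega,1-\omega)\ge\bar u/2$.

**Step 2. Coupling.** Run an algorithm on the reference problem and on problem $z$, with the same noise and the same internal randomness. The reference queries $x_n$ are independent of $z$.

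The altered constraints lie in one block and have only been lowered. If that block fails in problem $z$, it also fails in the reference problem, and the observations agree. So the runs can first separate at step $n$ only if $x_n\in U_z$ and the block passes in problem $z$. By averaging over $z$ and applying (D.1), this has probability at most

$$4^d\rho^d\int_{|y|\le1}p\big(\bar u\beta(y)\big)\,dy\le Cu^{d/\nu}\,\mathbb E\min(1,\xi_-/u)^D=\frac{C}{K(u)}.$$

After $n$ evaluations of problem $z$, the output or the next query therefore lies in $U_z$ with probability at most $1/4+Cn/K(u)$.

If $\varepsilon<\bar u/2$, an acceptable output must lie in $U_z$, so $n\ge cK(u)$. For $u=1$, the first query and the next $\lfloor cK(1)\rfloor$ queries each have expected loss at least $\bar u/4$. This gives the bound on $R(T)$. ∎

### D.2 The fully observed term

The next argument is standard [9].

**Lemma 7.** Under (A2), even without censoring, $N(\varepsilon)\ge c\sigma^2\varepsilon^{-2-d/\nu}$ for $\varepsilon\le\varepsilon_0$, and $R(T)\ge cT\varepsilon_T$.

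*Proof.* Set all constraints to zero. Take $M\ge\max(4,c\varepsilon^{-d/\nu})$ objectives of norm at most $B$ that are bumps of depth $2\varepsilon$ with disjoint supports.

By (A2) and the chain rule, the KL divergence from the run with $f=0$ to the run with bump $j$, averaged over $j$, is at most $Cn\varepsilon^2/(\sigma^2M)$. An acceptable output lies in the support of the true bump. By Pinsker's inequality, the average probability of this is at most

$$1/M+\sqrt{Cn\varepsilon^2/(\sigma^2M)}.$$

This proves the first bound. For the second, take $\varepsilon=c\varepsilon_T$, so that $T<N(\varepsilon)$, and output a uniformly chosen query. On some problem its loss exceeds $\varepsilon$ with probability at least $1/4$. ∎

### D.3 Completion of the proofs

**Lower bounds in Theorem 1.** Lemma 7 gives the term $\sigma^2\varepsilon^{-2-d/\nu}$. Let $u\in[\sigma,1]$. If $\varepsilon<cu$, Lemma 6 gives $N(\varepsilon)\ge cK(u)$. Otherwise $u\le C\sigma$, and (C.1) gives

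$$K(u)\le C\sigma^{-d/\nu}\le C\sigma^2\varepsilon^{-2-d/\nu}.$$

In both cases $N(\varepsilon)\ge cK(u)$, so $N(\varepsilon)\ge c\Pi$. ∎

**Lower bounds in Theorem 2.** For Gaussian noise, $K(1)\ge1/\mathbb E\xi_-^D\ge c\sigma^{-D}$. Apply Lemma 6 with $u=1$, together with Lemma 7. ∎

**Table 1.** For $v=u/\sigma\ge1$, the expectation in $K(u)$ has order $v^{-d/2}$, $v^{-a}$ and $v^{-d/2}+\vartheta v^{-a}$ in the three rows. Maximize $K$ over $1\le v\le1/\sigma$. In the last row, the maximum is attained up to constants at $v=\min\{1/\sigma,\ \vartheta^{-1/(d/2-a)}\}$.

**Proof of Corollary 3.** For part 1, use the problems of Lemma 6 with $u=1$, and subtract $\varepsilon$ from every constraint. For small $\varepsilon_0$ the norms remain at most $B$. The point $z$ is optimal with slack $\varepsilon$, and the loss outside $U_z$ is at least $\bar u/2-\varepsilon>\varepsilon$.

Without noise, a query separates the two runs only if it lies in $U_z$ and $\bar u\beta(y)\le\varepsilon$. By (D.1), this has probability at most $C\varepsilon^D$. Hence $c\varepsilon^{-D}$ evaluations are needed.

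Part 2 follows from Theorem 2 and $d/\nu<D$. Part 3 follows from Theorem 1 and Table 1. ∎

**Proof of Proposition 4.** The equation $\Phi(-s)\Phi(-h(s))=1/4$ defines a smooth function $h$ near $0$, with $h(0)=0$. Take $f=0$, $g_1=\sigma s(x)$ and $g_2=\sigma h(s(x))$, and set all other constraints to zero.

Compare the two problems given by $s(x)=c_3x_1$ and $s(x)=c_3(1-x_1)$, where $x_1$ is the first coordinate. Both belong to the class for small $c_3$. In both, every evaluation succeeds with probability $2^{-m}$, so the algorithm's output has the same law. Since $L(x)\ge\sigma s(x)$, the two sets of acceptable outputs are disjoint when $\varepsilon<c_3\sigma/2$. The algorithm therefore fails with probability at least $1/2$ on one of the two problems. ∎
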